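# Global and Tuning-Free Acceleration of Sinkhorn Scaling

Claude

*Autonomous unpublished manuscript*

## Abstract

Sinkhorn's algorithm is the standard solver for entropic optimal transport, because it needs only linear memory and passes over the cost matrix. Asymptotically it gains a digit every $\Theta(1/\gamma)$ passes, where $\gamma$ is the spectral gap of the optimal plan. Momentum improves this to $\Theta(1/\sqrt\gamma)$, but the known guarantees hold only near the solution and require $\gamma$ as an input. We give two algorithms that remove these restrictions. *Annealed momentum scaling* (AMScale) reaches high accuracy from a cold start in $\widetilde O(1/\Phi)$ passes, where $\Phi$ is the conductance of the optimal plan. The range of the costs enters only through a logarithm. Its tuning-free extension, *AutoSOR*, then converges at a rate arbitrarily close to that of optimally overrelaxed Sinkhorn. On regular geometric instances with regularization $\eta$, this gives $\widetilde O(\eta^{-1/2})$ passes in total, whereas Sinkhorn asymptotically needs order $\eta^{-1}$ passes per digit. The dependence on $\Phi$ is optimal for local algorithms up to logarithms.

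## 1 Introduction

Scaling a nonnegative matrix to prescribed marginals is the computational core of entropic optimal transport (Cuturi, 2013). We are given probability vectors $a,b$ and costs $c_{ij}=C_{ij}/\eta$. We seek potentials $f^*,g^*$ for which $P^*_{ij}=e^{f_i^*+g_j^*-c_{ij}}$ has row sums $a$ and column sums $b$. Writing $P$ for the current matrix, Sinkhorn's algorithm alternates the following updates with $\omega=1$:

$$
f\leftarrow f-\omega\log\frac{P\mathbf 1}{a},\qquad g\leftarrow g-\omega\log\frac{P^\top\mathbf 1}{b}.\tag{1}
$$

Near the solution this is a power iteration with convergence factor $1-\gamma$, where $\gamma$ is the spectral gap of $P^*$ (Knight, 2008).

Two remedies for its slowness are in common use. *Overrelaxation* takes $\omega>1$, which acts as momentum. The best choice, $\omega=2/(1+\sqrt\gamma)$, gives the local factor

$$
q(\gamma)=\frac{1-\sqrt\gamma}{1+\sqrt\gamma}
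$$

(Thibault et al., 2021; Lehmann et al., 2022). However, $\gamma$ depends on the unknown solution, and these results do not accelerate the approach to the local regime. *Annealing*, or $\varepsilon$-scaling, shortens that approach by decreasing $\eta$ geometrically. Its analysis by Schmitzer (2019) stops short of a complexity bound. To our knowledge, it has remained open whether a method with Sinkhorn's memory and cost per step can achieve an accelerated linear rate from a cold start without spectral information.

**Acceleration from a Cold Start.** We give such a method. The instance enters our bounds mainly through the conductance $\Phi$ of $P^*$, viewed as a weighted bipartite graph. It satisfies $\Phi^2/2\le\gamma\le4\Phi$.

**Theorem 1 (Informal).** *Without knowing $\Phi$ or $\gamma$, and with high probability, AutoSOR computes every entry of $P^*$ within a factor $e^{\pm\epsilon}$ using linear memory and*

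$$
\widetilde O\Big(\frac1\Phi\Big)+\frac{0.51}{\sqrt\gamma}\log\frac1\epsilon
$$

*passes. The first term does not depend on $\epsilon$ and is polylogarithmic in the range of the costs.*

Up to logarithms, the first term never exceeds Sinkhorn's relaxation time $1/\gamma$. It is the square root of that time when $\gamma\asymp\Phi^2$, as in the geometric instances of Section 5.

**Summary of Contributions.**

1. We prove a global accelerated linear rate for Sinkhorn-type methods (Theorem 2) and a lower bound for local algorithms that matches it up to logarithms (Proposition 4).
2. We select the relaxation parameter at run time, with a non-asymptotic guarantee (Theorem 3).
3. We show that the conductance of the *final* plan controls approximate solutions at *every* higher temperature (Lemma 8). This is what makes annealing provably effective.
4. For finely sampled measures related by a Lipschitz Brenier map, we compute the unregularized transport cost to accuracy $\epsilon$ in $\widetilde O(\epsilon^{-1/2})$ passes (Corollary 6).

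## 2 Related Works

**Rates for Sinkhorn's Algorithm.** The contraction bound of Franklin and Lorenz (1989) degrades exponentially with the cost range $c_{\max}$. Dvurechensky et al. (2018) obtain marginal error $\epsilon$ in $\widetilde O(c_{\max}/\epsilon)$ iterations. Chizat et al. (2024) prove contraction factors as good as $1-\Theta(\eta)$ for log-concave continuous sources. Kwok et al. (2019) prove linear convergence of a gradient flow when the input has a spectral gap and is already nearly scaled. These rates are not accelerated.

**Momentum and Overrelaxation.** The accelerated first-order methods of Allen-Zhu et al. (2017) and Lin et al. (2022) have complexity polynomial in $1/\epsilon$. Chen and Xu (2026) obtain an accelerated local factor when their parameter is matched to the spectral gap, and a global $O(k^{-2})$ rate under a condition on restarts. Our inner solver is Nesterov's method combined with the gradient truncation and box constraint used by Allen-Zhu et al. (2017). We claim no novelty for that combination.

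Adaptive relaxation is classical for linear systems (Hageman and Young, 1981), and Lehmann et al. (2022) suggest a heuristic version for (1). Rabbani et al. (2021) delay momentum in the power method until an inexactly deflated iteration has estimated the second eigenvalue. AutoSOR uses this device in its last phase, where the operator itself is known only approximately.

**Annealing.** Cost scaling is a standard tool for network flows (Goldberg and Tarjan, 1990). Schmitzer (2019) proves a stability bound for entropic potentials across temperatures that grows at least linearly with the number of points. Lemma 8 replaces this factor by $\widetilde O(1/\Phi)$ and tolerates inexact marginals. Its proof grows level sets, in the manner of push–relabel analyses on expanders (Henzinger et al., 2017). Chizat (2024) studies slowly varying temperature schedules.

**Other Solvers.** For general costs, Jambulapati et al. (2019) solve unregularized transport in $\widetilde O(\|C\|_\infty/\epsilon)$ passes. Laplacian-based methods (Cohen et al., 2017) and the almost-linear-time flow algorithm of Chen et al. (2022) give high accuracy using graph data structures. We do not improve their sequential running times. Our concern is the number of Sinkhorn-like passes.

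## 3 Accelerated Scaling via Annealing and Delayed Overrelaxation

**Problem Setup.** Let $a\in\mathbb R^n$ and $b\in\mathbb R^m$ be probability vectors with $n,m\ge2$ and smallest entry $p>0$. Each cost $c_{ij}$ lies in $[0,c_{\max}]$ or equals $+\infty$. We assume that $P^*$ exists and has connected support, which is automatic for finite costs. A *pass* is one product with the matrix $(e^{-tc_{ij}})$ and one with its transpose, for some $t\in(0,1]$. We work in exact arithmetic.

Let $V$ be the disjoint union of the rows and columns, with $\operatorname{vol}(i)=a_i$ and $\operatorname{vol}(j)=b_j$. Thus $\operatorname{vol}(V)=2$. For a coupling $P$ of $a$ and $b$, define

$$
\Phi(P)=\min_{0<\operatorname{vol}(S)\le1}\frac{P(\partial S)}{\operatorname{vol}(S)},
$$

where $P(\partial S)$ is the mass of the pairs with exactly one endpoint in $S$. For a nonnegative matrix $P$ with positive marginals $a',b'$, put

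$$
A(P)=\operatorname{diag}(a')^{-1/2}P\operatorname{diag}(b')^{-1/2},\qquad \gamma(P)=1-\sigma_2(A(P))^2 .
$$

Unless stated otherwise, $\Phi=\Phi(P^*)\in(0,1]$ and $\gamma=\gamma(P^*)$. We set

$$
\Lambda=\log\frac8{\Phi p^3},\qquad D=\frac{4\Lambda^2}{\Phi}.\tag{2}
$$

On $\mathbb R^m$ we use the inner product $\langle x,y\rangle=\sum_jb_jx_jy_j$ and its norm $\|\cdot\|$. We write $\operatorname{osc}x=\max x-\min x$. At inverse temperature $t$, define

$$
G_t(g)=\sum_ia_i\log\sum_je^{g_j-tc_{ij}}-\langle\mathbf 1,g\rangle,\qquad
P_t(g)_{ij}=\frac{a_ie^{g_j-tc_{ij}}}{\sum_le^{g_l-tc_{il}}},
$$

and let $\varrho_t(g)=P_t(g)^\top\mathbf 1/b$. The function $G_t$ is convex with gradient $\varrho_t-\mathbf 1$, and $g^*$ minimizes $G_1$.

**Practical Considerations.** Three obstacles stand between the local rate and a global one.

- The solution may be far away even when $\Phi$ is a constant. With $a=(\frac23,\frac13)$, $b=(\frac13,\frac23)$, zero diagonal costs and off-diagonal costs $c_{\max}$, Sinkhorn must travel a distance of order $c_{\max}$ in steps of bounded length.
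- In the norm $\|\cdot\|$, the smoothness constant of $G_t$ can be of order $1/p$.
- The conductance of $P^*$ gives us no direct control over the curvature of $G_t$ for $t<1$.

We address these by annealing, clipping and a weak proximal term, respectively.

### 3.1 Annealed Momentum Scaling (AMScale)

**Overview.** AMScale doubles $t$ until it reaches $1$. At each stage it takes one proximal step, computed with clipped momentum. It never needs to minimize $G_t$ for $t<1$. It only needs to stay within distance $O(D)$ of the ray $t\mapsto tg^*$.

> **Algorithm 1: AMScale$(R,\delta)$**
>
> **Require:** radius $R\ge1$, accuracy $\delta\in(0,1]$.
>
> 1. Set $\tau=1/(24R)$, $\mu=4\tau^2$ and $N=\lceil96R\log(12R/p)\rceil$.
> 2. Set $J=\lceil\log_2(m(1+c_{\max}))\rceil$, $I=\lceil\log_4(4R/(p\delta))\rceil$, $t_\ell=\min\{1,2^{\ell-J}\}$ and $g=0$.
> 3. For $\ell=1,\dots,J+I$:
>    - Set $\bar g=(t_\ell/t_{\ell-1})g$ and $y=z=0$.
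>    - Repeat $N$ times, with all operations entrywise:
>      - $x\leftarrow(y+\tau z)/(1+\tau)$
>      - $r\leftarrow\varrho_{t_\ell}(\bar g+x)-\mathbf 1+\mu x$ and $\xi\leftarrow\min\{r,1\}$
>      - $y\leftarrow x-\xi/4$
>      - $z\leftarrow\operatorname{clip}_{[-R,R]}\big((1-\tau)z+\tau x-\xi/(4\tau)\big)$
>    - Set $g=\bar g+y$.
> 4. Return $g$.

**Complexity.** Each inner step uses one pass and $O(n+m)$ further operations. The algorithm stores a constant number of vectors.

### 3.2 Automatically Tuned Overrelaxation (AutoSOR)

**Overview.** In its *tuning phase*, AutoSOR doubles $R$ until it can certify that it is close to the solution. The certificate consists of a small marginal error together with a spectral gap for the current plan. The top singular vectors of $A(P)$ are known, so the gap can be estimated by deflation. The same estimate sets $\omega$ for the *overrelaxation phase*.

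> **Algorithm 2: AutoSOR$(\vartheta,\beta)$**
>
> **Require:** rate tolerance $\vartheta\in(0,1)$, failure probability $\beta\in(0,1)$.
>
> 1. For $R=2,4,8,\dots$:
>    - Set $\delta=10^{-7}\vartheta^3p^2R^{-8}$, $g=\text{AMScale}(R,\delta)$, $P=P_1(g)$ and $b'=P^\top\mathbf 1$.
>    - Run $\lceil4R\vartheta^{-1/2}\log(2mR/\beta)\rceil$ Lanczos steps from a uniformly random unit vector on $Z=A(P)^\top A(P)-\sqrt{b'}\sqrt{b'}^{\top}$. Let $1-\widehat\gamma$ be the largest Ritz value.
>    - Exit the loop if $\|\varrho_1(g)-\mathbf 1\|_\infty\le\delta$ and $\widehat\gamma\ge2/R^2$.
> 2. Set $\widetilde\gamma=(1-\vartheta/4)\widehat\gamma$ and $\omega=2/(1+\sqrt{\widetilde\gamma})$.
> 3. Iterate (1), starting from $P$.

**Complexity.** A Lanczos step and a sweep of (1) each use one pass. Only the tridiagonal Lanczos matrix is retained, so the memory remains $O(n+m)$.

## 4 Convergence Analysis

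### 4.1 Annealed Momentum Scaling (AMScale)

**Theorem 2 (Convergence of AMScale).** *If $R\ge5D$, then AMScale$(R,\delta)$ returns $g$ with $\operatorname{osc}(g-g^*)\le\delta/4$. In particular,*

$$
e^{-\delta/4}P^*\le P_1(g)\le e^{\delta/4}P^*
$$

*entrywise. If also $R=O(D)$, the number of passes is*

$$
O\Big(\frac{\Lambda^3}{\Phi}\Big(\Lambda+\log\frac{1+c_{\max}}\delta\Big)\Big).
$$

*Remark.* Nothing is assumed about the conductance of the input kernel or of the optimal plans at intermediate temperatures.

**Proof Sketch.** The full proof is in Appendix C.

*Annealing stages:* A maximum principle shows that the exact proximal point has relative marginal error at most $\mu R\le\Phi/4$. By Lemma 8, every point with such marginals lies within $D$ of $tg^*$. Each stage therefore resets the error, and errors do not accumulate as $t$ doubles.

*Final stages:* At $t=1$, the objective grows quadratically with modulus $D^{-2}$ within distance $D$ of $g^*$. Each proximal step then contracts the error by a constant factor.

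### 4.2 Automatically Tuned Overrelaxation (AutoSOR)

**Theorem 3 (Convergence of AutoSOR).** *Let $L=\log\frac{1+c_{\max}}{\Phi p\vartheta\beta}$. The tuning phase ends after $O(L^4/(\Phi\sqrt\vartheta))$ passes. With probability at least $1-\beta$, for every $k\ge0$ the matrix $P^{(k)}$ obtained after $k$ sweeps of the overrelaxation phase satisfies*

$$
\max_{c_{ij}<\infty}\Big|\log\frac{P^{(k)}_{ij}}{P^*_{ij}}\Big|\le q\big((1-\vartheta)\gamma\big)^k\le e^{-2k\sqrt{(1-\vartheta)\gamma}} .
$$

*Remark 1.* Taking $\vartheta=0.03$ gives Theorem 1.

*Remark 2.* Fix an instance with $\gamma<1$ and take $\vartheta=1/\log(1/\epsilon)$. As $\epsilon\to0$, the total number of passes is at most $(1+o(1))\log(1/\epsilon)/\log(1/q(\gamma))$. This matches optimally tuned overrelaxation, including the leading constant.

**Proof Sketch.** The full proof is in Appendix D.

*Tuning phase:* Theorem 2 forces the loop to end once $R\ge5D$. Whenever the loop ends, the exit test implies that $P$ is multiplicatively close to $P^*$. Their spectral gaps are then multiplicatively close as well.

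*Overrelaxation phase:* Since $\widetilde\gamma\le\gamma$, the linearization of (1) has spectral radius at most $q(\widetilde\gamma)$ modulo constants. The nonlinear remainder is a quadratically decaying perturbation.

### 4.3 Necessity of the Conductance Term

Call an algorithm *local* if every row and column is a processor that, in each round, exchanges arbitrary messages along pairs of finite cost. A processor knows its marginal, its incident costs, $n,m,p$, and bounds on $c_{\max}$ and $\Phi$. It outputs its own potential. AMScale is local and uses two rounds per pass.

**Proposition 4.** *For every $n\ge4$ there are two instances with $\Phi=\Theta(1/n)$ such that every deterministic local algorithm using at most $(n-3)/2$ rounds has $\sum_{ij}|P_{ij}-P^*_{ij}|\ge1/12$ on one of them.*

*Proof.* Take uniform marginals, with finite costs on a cycle of length $2n$. In the first instance these costs vanish, so $P^*$ equals $1/(2n)$ on each edge. In the second, one edge has cost $n\log2$.

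Every coupling equals $\theta/n$ on the perfect matching containing that edge and $(1-\theta)/n$ on the other. The potentials cancel in the ratio of the products over the two matchings. Hence $(\theta/(1-\theta))^n=2^{-n}$ in the second instance, and $\theta=1/3$. Both optimal plans have conductance $\Theta(1/n)$, and they differ by $1/(6n)$ on every edge.

After $k$ rounds, the two outputs can differ on at most $2k+3\le n$ edges. The remaining edges contribute at least $1/6$ to the sum of the two errors. ∎

## 5 Application: Geometric Transport

The annealing analysis needs only *some* well-connected coupling on nearly tight pairs. This gives a guarantee for the unregularized cost $\mathrm{OT}=\min_P\sum C_{ij}P_{ij}$.

**Theorem 5.** *Let $C\ge0$ be finite, and let $\alpha_i+\alpha'_j\le C_{ij}$ for all $i,j$. Suppose a coupling of conductance at least $\Phi$ is supported on the pairs with $C_{ij}-\alpha_i-\alpha'_j\le\eta$. Define $D$ from this $\Phi$ by (2). For $R\ge5D$, the output $g$ of AMScale$(R,1)$ on $c=C/\eta$ satisfies*

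$$
0\le\mathrm{OT}-\Big(\sum_ia_i\min_j(C_{ij}-\eta g_j)+\eta\sum_jb_jg_j\Big)\le\eta(1+\log m).
$$

For the next result, let $\psi:\mathbb R^d\to\mathbb R$ be convex with $\kappa$-Lipschitz gradient, and let $M\ge2$ be an integer. The source points are $x_i$, the targets are $y_j=\nabla\psi(x'_j)$, and $C_{ij}=|x_i-y_j|^2/2$. The algorithms see only $a$, $b$ and $C$. Constants may depend on $d$ and $\kappa$.

**Corollary 6.**

*(i) Suppose $\sum a_i\delta_{x_i}$ and $\sum b_j\delta_{x'_j}$ are within $W_\infty$-distance $1/M$ of a probability measure $\nu$ on $[0,1]^d$ with density in $[1/\kappa,\kappa]$. Then AMScale computes $\mathrm{OT}$ to additive error $O(M^{-2}\log m)$ in $\widetilde O(M)$ passes.*

*(ii) Suppose $x_i=x_i'$ are the cell centers of a uniform grid on $[0,1]^d$ whose side count is a multiple of $M$. Let $\psi$ be $\kappa^{-1}$-strongly convex and $\eta=M^{-2}$. Assume that $\eta f^*$ and $\eta g^*$ agree, up to additive constants and $O(\eta)$, with the Kantorovich potentials $|x|^2/2-\psi$ and $|y|^2/2-\psi^*$. Then $\Phi\asymp\sqrt\eta$ and $\gamma\asymp\eta$. Hence AutoSOR needs $\widetilde O(\eta^{-1/2})+O(\eta^{-1/2}\log\frac1\epsilon)$ passes.*

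For $d\ge2$, independent samples from $\nu$ satisfy the hypothesis of (i) with high probability once $n,m\ge M^d\operatorname{polylog}M$ (García Trillos and Slepčev, 2015). The proofs for this section are in Appendix E.

## 6 Conclusion

Entropic transport can be solved to high accuracy, from a cold start and in linear memory, with $\widetilde O(1/\Phi)$ passes. A rate arbitrarily close to that of optimal overrelaxation can then be reached without spectral information. Our results are theoretical, and we have not optimized the constants or the logarithmic factors. We do not know whether the initial term can be reduced to $\widetilde O(1/\sqrt\gamma)$ when $\Phi\ll\sqrt\gamma$.

## References

- Z. Allen-Zhu, Y. Li, R. Oliveira, A. Wigderson. Much faster algorithms for matrix scaling. FOCS, 2017.
- L. Chen, R. Kyng, Y. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. FOCS, 2022.
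- L. Chen, Z. Xu. Accelerating Sinkhorn for entropy-regularized optimal transport. arXiv:2605.30267, 2026.
- L. Chizat. Annealed Sinkhorn for optimal transport: convergence, regularization path and debiasing. Preprint, 2024.
- L. Chizat, A. Delalande, T. Vaškevičius. Sharper exponential convergence rates for Sinkhorn's algorithm in continuous settings. Preprint, 2024.
- F. Chung. *Spectral Graph Theory*. AMS, 1997.
- M. Cohen, A. Mądry, D. Tsipras, A. Vladu. Matrix scaling and balancing via box constrained Newton's method and interior point methods. FOCS, 2017.
- M. Cuturi. Sinkhorn distances: lightspeed computation of optimal transport. NeurIPS, 2013.
- P. Dvurechensky, A. Gasnikov, A. Kroshnin. Computational optimal transport: complexity by accelerated gradient descent is better than by Sinkhorn's algorithm. ICML, 2018.
- J. Franklin, J. Lorenz. On the scaling of multidimensional matrices. Linear Algebra Appl., 1989.
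- N. García Trillos, D. Slepčev. On the rate of convergence of empirical measures in ∞-transportation distance. Canad. J. Math., 2015.
- A. Goldberg, R. Tarjan. Finding minimum-cost circulations by successive approximation. Math. Oper. Res., 1990.
- L. Hageman, D. Young. *Applied Iterative Methods*. Academic Press, 1981.
- M. Henzinger, S. Rao, D. Wang. Local flow partitioning for faster edge connectivity. SODA, 2017.
- A. Jambulapati, A. Sidford, K. Tian. A direct Õ(1/ε) iteration parallel algorithm for optimal transport. NeurIPS, 2019.
- P. Knight. The Sinkhorn–Knopp algorithm: convergence and applications. SIAM J. Matrix Anal. Appl., 2008.
- J. Kuczyński, H. Woźniakowski. Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start. SIAM J. Matrix Anal. Appl., 1992.
- T. C. Kwok, L. C. Lau, A. Ramachandran. Spectral analysis of matrix scaling and operator scaling. FOCS, 2019.
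- T. Lehmann, M.-K. von Renesse, A. Sambale, A. Uschmajew. A note on overrelaxation in the Sinkhorn algorithm. Optim. Lett., 2022.
- T. Lin, N. Ho, M. Jordan. On the efficiency of entropic regularized algorithms for optimal transport. JMLR, 2022.
- T. Rabbani, A. Jain, A. Rajkumar, F. Huang. Practical and fast momentum-based power methods. MSML, 2021.
- B. Schmitzer. Stabilized sparse scaling algorithms for entropy regularized transport problems. SIAM J. Sci. Comput., 2019.
- A. Thibault, L. Chizat, C. Dossal, N. Papadakis. Overrelaxed Sinkhorn–Knopp algorithm for regularized optimal transport. Algorithms, 2021.

## Appendix A. Preliminaries and Facts

Since $p\le1/2$, we have $\Lambda>4$ and $D\ge64/\Phi$. Also $nm\le p^{-2}$. Let $\operatorname{sd}(x)=\min_\lambda\|x-\lambda\mathbf 1\|$. Then $\|x\|_\infty\le\|x\|/\sqrt p$ and $\operatorname{osc}x\le\sqrt{2/p}\,\operatorname{sd}(x)$. A *median* of $w\in\mathbb R^V$ is a number $\theta$ such that $\{w>\theta\}$ and $\{w<\theta\}$ both have volume at most $1$.

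**Curvature.** Put $\varphi(h)=e^h-1-h$. The inequality $\log x\le x-1$ gives

$$
G_t(g+v)\le G_t(g)+\langle\varrho_t(g)-\mathbf 1,v\rangle+\langle\varrho_t(g),\varphi(v)\rangle.\tag{3}
$$

The second derivative of $G_t$ in direction $v$ is $\mathcal E_{P_t(g)}(v)$, where

$$
\mathcal E_P(v)=\min_{v'\in\mathbb R^n}\sum_{ij}P_{ij}(v_j-v'_i)^2 .
$$

This derivative is at most $\|v\|_\infty^2\le\|v\|^2/p$.

**Spectral gaps.** The variational characterization of $\sigma_2$ reads

$$
\gamma(P)=\min_{v\text{ nonconstant}}\frac{\mathcal E_P(v)}{\min_\lambda\sum_{ij}P_{ij}(v_j-\lambda)^2}.\tag{4}
$$

Cheeger's inequality (Chung, 1997) gives $\Phi^2/2\le1-\sigma_2(A(P^*))\le2\Phi$. Hence $\Phi^2/2\le\gamma\le4\Phi$.

**Potentials and plans.** For potentials $(f,g)$, define the error $w\in\mathbb R^V$ by $w_i=f_i^*-f_i$ and $w_j=g_j-g_j^*$. The associated matrix has entries $P^*_{ij}e^{w_j-w_i}$. If this matrix is $P_1(g)$, then $e^{w_i}=\sum_j(P^*_{ij}/a_i)e^{w_j}$. In that case $\operatorname{osc}w=\operatorname{osc}(g-g^*)=:o$, and by (4),

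$$
e^{-o}P^*\le P_1(g)\le e^oP^*,\qquad e^{-2o}\gamma\le\gamma(P_1(g))\le e^{2o}\gamma.\tag{5}
$$

**Existence at all temperatures.** The function $\sum_{c_{ij}<\infty}(e^{h_{ij}-tc_{ij}}-P^*_{ij}h_{ij})$ is coercive. It therefore has a minimizer on the subspace $h_{ij}=f_i+g_j$. Stationarity yields a vector $g_t$ with $\varrho_t(g_t)=\mathbf 1$.

**Lemma 7 (Quadratic growth).** *If $\operatorname{osc}(g-g^*)\le D$, then $\operatorname{sd}(g-g^*)^2\le D^2\,(G_1(g)-G_1(g^*))$.*

*Proof.* Let $w$ be the error of $P_1(g)$, shifted to have median $0$. Then $\|w\|_\infty\le D$. Put $h_{ij}=w_j-w_i$. Since $\sum P^*_{ij}e^{h_{ij}}=1$,

$$
E:=G_1(g)-G_1(g^*)=-\sum P^*_{ij}h_{ij}=\sum P^*_{ij}\varphi(h_{ij})\ge\frac1e\sum P^*_{ij}\min\{h_{ij}^2,|h_{ij}|\}.
$$

Let $U=\sum_{v\in V}\operatorname{vol}(v)w_v^2$. Integrating the definition of $\Phi$ over the level sets of $w|w|$ gives

$$
\Phi U\le\sum P^*_{ij}|h_{ij}|(|w_i|+|w_j|)\le\sqrt{2eEU}+2eDE.
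$$

Here we used Cauchy–Schwarz on the pairs with $|h_{ij}|\le1$, and $\|w\|_\infty\le D$ on the others. Since $\sqrt{2eEU}\le\Phi U/2+eE/\Phi$, we obtain

$$
\operatorname{sd}(g-g^*)^2\le U\le\Big(\frac{2e}{\Phi^2}+\frac{4eD}\Phi\Big)E\le D^2E.\qquad∎
$$

## Appendix B. Stability Across Temperatures

In this appendix and in Lemma 10, $\Phi\in(0,1]$ is a parameter, and $\Lambda,D$ are given by (2). A *witness* is a triple $(P^\circ,f^\circ,g^\circ)$ with the following properties:

- $P^\circ$ is a coupling of $a,b$ with conductance at least $\Phi$.
- The slacks $s_{ij}=c_{ij}-f^\circ_i-g^\circ_j$ are nonnegative.
- $s_{ij}\le\Lambda$ whenever $P^\circ_{ij}\ge e^{-\Lambda}$.

The triple $(P^*,f^*,g^*)$ is a witness for $\Phi=\Phi(P^*)$, because its slacks are $\log(1/P^*_{ij})$.

**Lemma 8 (Stability).** *Given a witness, any $t\in(0,1]$ and any $g$ with $\|\varrho_t(g)-\mathbf 1\|_\infty\le\Phi/4$, we have $\operatorname{osc}(g-tg^\circ)\le D$.*

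*Proof.* Write $Q=P_t(g)$ as $Q_{ij}=e^{f_i+g_j-tc_{ij}}$. Set $w_i=tf_i^\circ-f_i$ and $w_j=g_j-tg_j^\circ$, so that $Q_{ij}=e^{w_j-w_i-ts_{ij}}$. Call an entry *heavy* if it is at least $e^{-\Lambda}$. From $Q_{ij}\le1$ and $s_{ij}\ge0$, respectively,

$$
P^\circ_{ij}\text{ heavy}\ \Rightarrow\ w_j-w_i\le\Lambda,\qquad Q_{ij}\text{ heavy}\ \Rightarrow\ w_i-w_j\le\Lambda.\tag{6}
$$

For $S\subset V$ and a matrix $X$, put $X^{\rm out}=\sum_{i\in S,j\notin S}X_{ij}$ and $X^{\rm in}=\sum_{i\notin S,j\in S}X_{ij}$. The difference $X^{\rm out}-X^{\rm in}$ is the row mass of $S$ minus its column mass. The hypothesis on $\varrho_t(g)$ therefore gives

$$
\big|(P^{\circ,\rm out}-P^{\circ,\rm in})-(Q^{\rm out}-Q^{\rm in})\big|\le\tfrac\Phi4\operatorname{vol}(S).\tag{7}
$$

Let $\theta$ be at least a median of $w$, and suppose $S=S_\theta:=\{w>\theta\}$ is nonempty. By (7),

$$
\Phi\operatorname{vol}(S)\le P^{\circ,\rm out}+P^{\circ,\rm in}\le2P^{\circ,\rm in}+Q^{\rm out}+\tfrac\Phi4\operatorname{vol}(S).
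$$

By (6), every heavy entry counted on the right has its endpoint in $S$ inside the layer $S_\theta\setminus S_{\theta+\Lambda}$. Since $P^\circ$ has column sums $b$ and $Q$ has row sums $a$, heavy entries contribute at most twice the volume of this layer. The other entries contribute at most

$$
2nm\,e^{-\Lambda}\le\Phi p/4\le\tfrac\Phi4\operatorname{vol}(S).
$$

It follows that

$$
\operatorname{vol}(S_{\theta+\Lambda})\le(1-\Phi/4)\operatorname{vol}(S_\theta).
$$

After $\lfloor\frac4\Phi\log\frac1p\rfloor+1\le2\Lambda/\Phi$ layers, the volume is below $p$, so the set is empty. Hence $\max w$ exceeds the median by at most $D/2$.

For $S=\{w<\theta\}$ with $\theta$ at most the median, (7) gives instead

$$
\Phi\operatorname{vol}(S)\le2P^{\circ,\rm out}+Q^{\rm in}+\tfrac\Phi4\operatorname{vol}(S).
$$

By (6), the heavy entries now have their endpoint in $S$ inside $\{\theta-\Lambda\le w<\theta\}$. The column sums of $Q$ are at most $2b$, so these entries again contribute at most twice the volume of the layer. The same argument shows that $\min w$ is within $D/2$ of the median. ∎

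## Appendix C. Proof of Theorem 2

Fix a stage with inverse temperature $t$ and center $\bar g$. Let $u$ minimize

$$
H(x)=G_t(\bar g+x)+\frac\mu2\|x\|^2,
$$

and write $\widehat g=\bar g+u$. Then

$$
\varrho_t(\widehat g)-\mathbf 1=-\mu u,\qquad\langle\mathbf 1,u\rangle=0.\tag{8}
$$

**Lemma 9 (Inner loop).** *If $\|u\|_\infty\le R$, the inner loop ends with $\|y-u\|\le\frac{\sqrt p}{8R}\|u\|$. In particular, $\|y-u\|_\infty\le1/8$.*

*Proof.* We denote updated variables by primes. Note that $r=\nabla H(x)$.

*Boundedness.* We claim that $\|y\|_\infty\le10R$ throughout. If this holds before a step, then

$$
\|x\|_\infty\le10R-\frac{9R\tau}{1+\tau}\le10R-0.36,\qquad\mu\|x\|_\infty\le0.07.
$$

Thus $-1.07\le\xi\le1$ and $\|\xi/4\|_\infty\le0.27$, so the claim persists.

*Descent.* Entrywise, $\xi^2\le r\xi$ and $\varrho_t(\bar g+x)\le r+1.07$. Considering $r\le1$ and $r>1$ separately gives $\varrho_t(\bar g+x)\,\xi^2\le2.07\,r\xi$. Also $\varphi(h)\le0.6h^2$ for $|h|\le0.27$. By (3),

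$$
H(y')\le H(x)-\frac14\langle r,\xi\rangle+\frac{0.6\cdot2.07+\mu/2}{16}\langle r,\xi\rangle\le H(x)-\frac18\langle r,\xi\rangle.\tag{9}
$$

*Momentum.* Let $\widehat z=(1-\tau)z+\tau x$. Then $\tau\|\widehat z-u\|_\infty\le3R\tau=1/8$. The vector $r-\xi$ is nonnegative and is supported where $\xi=1$, so $\langle r,\xi\rangle=\|\xi\|^2+\langle r-\xi,\mathbf 1\rangle$. Clipping does not increase the distance to $u$. Therefore

$$
\begin{aligned}
\frac\mu2\|z'-u\|^2&\le\frac\mu2\|\widehat z-u\|^2-\tau\langle\xi,\widehat z-u\rangle+\frac18\|\xi\|^2\\
&\le\frac\mu2\|\widehat z-u\|^2-\tau\langle r,\widehat z-u\rangle+\frac18\langle r,\xi\rangle.
\end{aligned}\tag{10}
$$

Using $\tau(z-x)=x-y$ and the $\mu$-strong convexity of $H$,

$$
\begin{aligned}
-\tau\langle r,\widehat z-u\rangle&=(1-\tau)\langle r,y-x\rangle+\tau\langle r,u-x\rangle\\
&\le(1-\tau)H(y)+\tau H(u)-H(x)-\frac{\tau\mu}2\|x-u\|^2.
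\end{aligned}
$$

Now add (9) and (10), and use $\|\widehat z-u\|^2\le(1-\tau)\|z-u\|^2+\tau\|x-u\|^2$. This shows that

$$
\Psi=H(y)-H(u)+\frac\mu2\|z-u\|^2
$$

satisfies $\Psi'\le(1-\tau)\Psi$. The curvature bound of Appendix A gives the initial estimate $\Psi\le(\frac1{2p}+\mu)\|u\|^2\le\|u\|^2/p$. After $N$ steps,

$$
\|y-u\|^2\le\frac{2\Psi}\mu\le\frac{288R^2}p\Big(\frac p{12R}\Big)^4\|u\|^2\le\frac p{64R^2}\|u\|^2.\qquad∎
$$

**Lemma 10 (Annealing invariant).** *Given a witness and $R\ge5D$, every stage satisfies $\|u\|_\infty\le R$ and $\operatorname{osc}(\widehat g-t_\ell g^\circ)\le D$. Its output satisfies $\operatorname{osc}(g-t_\ell g^\circ)\le2D$.*

*Proof.* We first check the last inequality at $\ell=0$, where $g=0$. Every cut of $P^\circ$ has weight at least $\Phi p>nm\,e^{-\Lambda}$. The heavy entries of $P^\circ$ therefore form a connected graph on $V$. On these entries, $f_i^\circ+g_j^\circ\in[-\Lambda,c_{\max}]$. Two columns with a common neighbor thus differ in $g^\circ$ by at most $\Lambda+c_{\max}$. Consequently,

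$$
\operatorname{osc}(t_0g^\circ)\le t_0m(\Lambda+c_{\max})\le\Lambda\le2D.
$$

Now assume the last inequality at stage $\ell-1$, and put $t=t_\ell$. Then $\operatorname{osc}(\bar g-tg^\circ)\le4D$. Applying Lemma 8 to $g_t$ gives $\operatorname{osc}(\bar g-g_t)\le5D$.

Let $j$ maximize $\widehat g-g_t$. Every entry in column $j$ of $P_t(\widehat g)$ is at least the corresponding entry of $P_t(g_t)$. Hence $\varrho_t(\widehat g)_j\ge1$, and (8) gives $u_j\le0$. It follows that $\max(\widehat g-g_t)\le\max(\bar g-g_t)$. Symmetrically, $\min(\widehat g-g_t)\ge\min(\bar g-g_t)$.

Both vectors therefore take their values in one interval of length $5D$. Their difference is $u$, so $\|u\|_\infty\le5D\le R$. By (8),

$$
\|\varrho_t(\widehat g)-\mathbf 1\|_\infty\le\mu R=\frac1{144R}\le\frac\Phi4.
$$

Lemma 8 now gives $\operatorname{osc}(\widehat g-tg^\circ)\le D$. By Lemma 9, $\operatorname{osc}(g-tg^\circ)\le D+1/4\le2D$. ∎

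**Proof of Theorem 2.** Use the witness $(P^*,f^*,g^*)$. After stage $J$, Lemma 10 gives $\operatorname{sd}(g-g^*)\le R$.

Consider any later stage, whose center $\bar g$ is the previous output. Choose the additive constant in $g^*$ so that $\langle\mathbf 1,\bar g-g^*\rangle=0$. By (8), $\widehat g-g^*$ also has mean zero. Lemmas 7 and 10 and convexity give

$$
D^{-2}\|\widehat g-g^*\|^2\le G_1(\widehat g)-G_1(g^*)\le-\mu\langle u,\widehat g-g^*\rangle .
$$

This has two consequences. First, $\|\widehat g-g^*\|\le\mu D^2\|u\|\le\|u\|/8$. Second, $\langle u,\widehat g-g^*\rangle\le0$, which implies $\|u\|\le\|\bar g-g^*\|$. Together with Lemma 9, these yield

$$
\operatorname{sd}(g-g^*)\le\frac{\|u\|}4\le\frac14\operatorname{sd}(\bar g-g^*).
$$

After $I$ such stages, $\operatorname{osc}(g-g^*)\le\sqrt{2/p}\,4^{-I}R\le\delta/4$. The entrywise bound follows from (5). The algorithm uses $N(J+I)$ passes, and $\log(R/p)=O(\Lambda)$ when $R=O(D)$. ∎

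## Appendix D. Proof of Theorem 3

**Lemma 11 (Certificate).** *If $P=P_1(g)$ and $\|\varrho_1(g)-\mathbf 1\|_\infty\le\delta\le1/2$, then*

$$
\min\{1,\operatorname{osc}(g-g^*)\}\le\frac{8\delta}{\gamma(P)\sqrt p}.
$$

*Proof.* Let $v=g^*-g$, which we may assume nonconstant, and let $\lambda_0=\min\{1,1/\operatorname{osc}v\}$. For $0\le\lambda\le\lambda_0$ we have $P_1(g+\lambda v)\ge P/e$. The column sums of $P$ are at least $b/2$. By (4), the function $\lambda\mapsto G_1(g+\lambda v)$ thus has second derivative at least $\gamma(P)\operatorname{sd}(v)^2/(2e)$ on $[0,\lambda_0]$.

Its derivative at $0$ is at least $-\delta\operatorname{sd}(v)$. Its derivative at $\lambda_0$ is nonpositive, because it is convex and minimized at $1$. Hence $\lambda_0\operatorname{sd}(v)\le2e\delta/\gamma(P)$. The claim follows from $\operatorname{osc}v\le\sqrt{2/p}\operatorname{sd}(v)$. ∎

**Lemma 12 (Local overrelaxation).** *Let $0<\widetilde\gamma\le\gamma$, $\omega=2/(1+\sqrt{\widetilde\gamma})$, $q=q(\widetilde\gamma)$ and $\zeta\in(0,1-q)$ with $q+2\zeta\le1$. If the initial error satisfies $\operatorname{osc}w^{(0)}\le\zeta^3p/216$, then after $k$ sweeps of (1) we have $\operatorname{osc}w^{(k)}\le(q+2\zeta)^k$.*

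*Proof.* Note that $q=\omega-1$. Let $\mathbb E_i$ and $\mathbb E_j$ denote averages with weights $P^*_{i\cdot}/a_i$ and $P^*_{\cdot j}/b_j$. One sweep is

$$
w_i'=-qw_i+\omega\log\mathbb E_ie^{w},\qquad w_j'=-qw_j-\omega\log\mathbb E_je^{-w'} .
$$

This map and its linearization $T$ commute with adding constants. We use the seminorm

$$
|w|^2=\min_\lambda\sum_{v\in V}\operatorname{vol}(v)(w_v-\lambda)^2,
$$

for which $|w|\le\operatorname{osc}w\le\sqrt{2/p}\,|w|$.

*The remainder.* Hoeffding's lemma gives $|\log\mathbb Ee^X-\mathbb EX|\le(\operatorname{osc}X)^2/8$. The row entries of $w'-Tw$ are thus at most $(\operatorname{osc}w)^2/4$ in absolute value. The updated row vector has oscillation at most $3\operatorname{osc}w$. The column entries of $w'-Tw$ are therefore at most $2(\frac14+\frac98)(\operatorname{osc}w)^2$ in absolute value. Altogether,

$$
|w'-Tw|\le3(\operatorname{osc}w)^2\le6|w|^2/p .
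$$

*The linear part.* In the singular bases of $A(P^*)$, the map $T$ splits orthogonally into scalar blocks $-q$ and blocks

$$
\begin{pmatrix}-q&\omega\sigma\\-q\omega\sigma&\omega^2\sigma^2-q\end{pmatrix},
$$

with determinant $q^2$ and trace $\omega^2\sigma^2-2q$. The block with $\sigma=1$ fixes the constants and acts as $q^2$ modulo them.

In every other block, $\sigma^2\le1-\widetilde\gamma=4q/\omega^2$. Both eigenvalues then have modulus $q$, and the Frobenius norm is below $5$. By the Schur form, the $k$-th power has norm at most $q^k+5kq^{k-1}$. Since $kq^{k-1}\zeta\le(q+\zeta)^k$,

$$
|T^kw|\le\frac6\zeta(q+\zeta)^k|w|.
$$

*Iteration.* Define $|w|_*=\sup_{k\ge0}|T^kw|/(q+\zeta)^k$. Then $|w|\le|w|_*\le6|w|/\zeta$, and

$$
|w'|_*\le(q+\zeta)|w|_*+\frac{36}{\zeta p}|w|_*^2 .
$$

Initially $|w^{(0)}|_*\le\zeta^2p/36$. By induction, $|w^{(k)}|_*\le(q+2\zeta)^k\zeta^2p/36$, which implies the claim. ∎

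We also use Theorem 4.2 of Kuczyński and Woźniakowski (1992). Run $k$ Lanczos steps on an $m\times m$ positive definite matrix from a uniformly random unit vector. Then the largest Ritz value has relative error above $\epsilon'$ with probability at most $1.648\sqrt m\,e^{-\sqrt{\epsilon'}(2k-1)}$.

**Proof of Theorem 3.**

*Tuning phase.* The matrix $Z$ is positive semidefinite with largest eigenvalue $1-\gamma(P)$. Hence $\gamma(P)\le\widehat\gamma\le1$ always.

If $R\ge5D$, Theorem 2 and (5) give $\|\varrho_1(g)-\mathbf 1\|_\infty\le\delta$ and

$$
\widehat\gamma\ge\gamma/2\ge\Phi^2/4\ge2/R^2.
$$

The loop therefore ends with $R\le10D$. Each round uses $O(RL^2+RL/\sqrt\vartheta)$ passes. Summing over $R$ and using $D=O(L^2/\Phi)$ gives the stated count.

Apply the Lanczos bound to $Z$ plus the identity, with $\epsilon'=\vartheta/(16R^2)$. Except with probability $\beta/R$,

$$
\widehat\gamma\le\gamma(P)+\frac{\vartheta}{8R^2}.
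$$

With probability at least $1-\beta$ this holds in every round, and we work on that event.

In the round where the loop ends, $\widehat\gamma\ge2/R^2$. Hence $\gamma(P)\ge(1-\vartheta/16)\widehat\gamma\ge R^{-2}$. Lemma 11 gives

$$
\operatorname{osc}(g-g^*)\le10^{-6}\vartheta^3pR^{-6}.\tag{11}
$$

By (5), we then have $\gamma\ge(1-\vartheta/8)\widehat\gamma$ and $\widehat\gamma\ge(1-\vartheta/16)\gamma$. Consequently,

$$
\gamma\ge R^{-2},\qquad(1-\vartheta/2)\gamma\le\widetilde\gamma\le\gamma .
$$

*Overrelaxation phase.* Put $\zeta=\vartheta\gamma/16$. The derivative of $q(\cdot)$ is at most $-1/4$ on $(0,1]$, so

$$
q(\widetilde\gamma)+2\zeta\le q\big((1-\vartheta)\gamma\big)<1.
$$

Since $216\cdot16^3<10^6$, inequality (11) gives $\operatorname{osc}w^{(0)}\le\zeta^3p/216$. Lemma 12 applies, and $|\log(P^{(k)}_{ij}/P^*_{ij})|\le\operatorname{osc}w^{(k)}$. The last inequality of the theorem is $q(x)\le e^{-2\sqrt x}$. ∎

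## Appendix E. Proofs for Section 5

**Proof of Theorem 5.** The given coupling is a witness with potentials $\alpha/\eta$ and $\alpha'/\eta$. Consider the last stage, where $t=1$. Lemmas 8 and 10 give $\|u\|_\infty\le R$ and $\operatorname{osc}(\widehat g-g_1)\le2D\le R$. By convexity and (8),

$$
G_1(\widehat g)-\min G_1\le-\mu\langle u,\widehat g-g_1\rangle\le\mu R^2=\frac1{144}.
$$

The function $G_1$ is $1$-Lipschitz with respect to $\operatorname{osc}$. Lemma 9 therefore gives $G_1(g)\le\min G_1+1$.

Define $G_\infty(g)=\sum_ia_i\max_j(g_j-c_{ij})-\langle\mathbf 1,g\rangle$. Then $G_\infty\le G_1\le G_\infty+\log m$, so

$$
G_\infty(g)\le\min G_\infty+1+\log m.
$$

By linear programming duality, $\min G_\infty=-\mathrm{OT}/\eta$. The expression subtracted from $\mathrm{OT}$ in the theorem is $-\eta G_\infty(g)$. ∎

**Lemma 13.** *Suppose the rows and the columns are each partitioned into groups indexed by $B\in\{1,\dots,M\}^d$, every group having mass $\asymp M^{-d}$. Suppose a coupling satisfies $P_{ij}\gtrsim M^da_ib_j$ whenever the groups of $i$ and $j$ have equal or adjacent indices. Then $\Phi(P)\gtrsim1/M$.*

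*Proof.* Given $S\subset V$, let $\theta_B$ and $\theta'_B$ be the fractions of the row and column mass of group $B$ that lie in $S$. Each equal or adjacent pair $(B,B')$ contributes to $P(\partial S)$ at least a constant times

$$
M^{-d}\big(\theta_B(1-\theta'_{B'})+\theta'_{B'}(1-\theta_B)\big).
$$

The bracket is at least $|\theta_B-\theta'_{B'}|$ and at least $\min\{\theta_B,1-\theta_B\}$. By the triangle inequality,

$$
M^dP(\partial S)\gtrsim\sum_B\big(\min\{\theta_B,1-\theta_B\}+|\theta_B-\theta'_B|\big)+\sum_{B\sim B'}|\theta_B-\theta_{B'}| .
$$

Let $\bar\theta$ and $\bar\theta'$ be the means over $B$. Averaging over one coordinate at a time gives

$$
\sum_B|\theta_B-\bar\theta|\le M\sum_{B\sim B'}|\theta_B-\theta_{B'}|.
$$

Hence $\min\{\bar\theta,1-\bar\theta\}+|\bar\theta-\bar\theta'|\lesssim M\,P(\partial S)$. The left side is at least a constant times $\min\{\operatorname{vol}(S),\operatorname{vol}(V\setminus S)\}$. ∎

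**Proof of Corollary 6.** Take $\alpha_i=|x_i|^2/2-\psi(x_i)$ and $\alpha'_j=|y_j|^2/2-\psi^*(y_j)$. The slacks are

$$
\Delta_{ij}=\psi(x_i)-\psi(x_j')-\nabla\psi(x'_j)^\top(x_i-x'_j)\in\big[0,\tfrac\kappa2|x_i-x_j'|^2\big].
$$

*(i)* Divide the cube into $M^d$ equal subcubes. Let $a_{iB}$ and $b_{jB}$ be the masses that optimal $W_\infty$-couplings with $\nu$ send from $x_i$ and $x_j'$ to the subcube $B$.

Define a symmetric matrix $W$ by $W_{BB'}=M^{-d}/(4d\kappa)$ for subcubes sharing a face, with all other off-diagonal entries zero. Choose the diagonal so that row $B$ sums to $\nu(B)$. Then $W_{BB}\ge M^{-d}/(2\kappa)$.

Split each point into copies $(i,B)$ or $(j,B')$, and couple the copies with mass

$$
\frac{W_{BB'}\,a_{iB}\,b_{jB'}}{\nu(B)\,\nu(B')}.
$$

By Lemma 13, this coupling has conductance $\gtrsim1/M$. Merging the copies cannot decrease the conductance. On the support, $|x_i-x'_j|\le(2+2\sqrt d)/M$, so $\Delta_{ij}=O(M^{-2})$. Theorem 5 now applies with $\eta\asymp M^{-2}$ and $R=\widetilde O(M)$.

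*(ii)* By assumption, $P^*_{ij}\asymp e^{-\Delta_{ij}/\eta}/Z_0$ for a normalizing constant $Z_0$. Strong convexity gives $\Delta_{ij}\asymp|x_i-x_j|^2$. The grid spacing is at most $1/M$, so summing Gaussians over the grid yields

$$
Z_0\asymp n^2M^{-d},\qquad a_i,b_j\asymp\frac1n,\qquad\sum_{ij}P^*_{ij}|x_i-x_j|^2\lesssim\eta .
$$

Lemma 13 gives $\Phi\gtrsim\sqrt\eta$. Taking $v_j$ to be the first coordinate of $x_j$ in (4) gives $\gamma\lesssim\eta$. Since $\gamma\ge\Phi^2/2$, both estimates are tight. The number of passes follows from Theorem 3. ∎
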